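# A Dichotomy for Hierarchical Preference Inference with Pairwise Knowledge of Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical preference model arranges criteria in levels, combines the costs within each level by an operation ⊕, and compares the results lexicographically. Inference over such models is polynomial when the levels are given and their order is not, and is coNP-complete in general. We ask what other knowledge about the criteria makes it tractable. We allow any information of the forms "this criterion is at least as important as that one" and "these two criteria are not equally important".

For every class of such information that is closed under deleting criteria, and every efficiently computable, associative, commutative and monotonic ⊕ with identity 0, we show that inference is either polynomial or coNP-complete. The boundary is described by configurations of three or four criteria. It depends on ⊕ only through whether ⊕ is strictly monotonic. For example, if the ranking of the criteria is given but the ties are not, inference is polynomial for strictly monotonic operations, such as addition, and coNP-complete for all others, such as max.

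## 1 Introduction

Preference inference asks whether a comparison between two alternatives holds in every model that agrees with a user's stated preferences. Wilson, George and O'Sullivan [8] studied this problem for hierarchical (HCLP) models, in which equally important criteria share a level and their costs are combined by an operation ⊕. They proved it coNP-complete when levels may contain up to $t$ criteria, for each $t\ge2$. They also gave a polynomial algorithm for the case in which the possible levels are the classes of a known equivalence relation. Neither result depends on the choice of ⊕.

Later work has given exponential-time search algorithms for strictly monotonic ⊕ [5], polynomial algorithms for richer statements when levels are singletons [9], and results on reconciling several users [4]. Bodirsky and Kára [2] classified constraint problems over weak orders by the types of constraint allowed. Here we leave the preference statements unrestricted and vary what is known about the user.

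The tractable case of [8] assumes that we know which criteria are equally important. A user may instead be able to rank the criteria without saying which neighbours are tied, or to compare only some pairs. In this paper we determine which information of this pairwise kind makes inference polynomial. The classification covers every operation admitted in [8] and every class of information closed under deleting criteria. Some of its consequences are shown below.

| What is known | ⊕ strictly monotonic | Any other ⊕ |
|---|---|---|
| The levels, but not their order [8] | polynomial | polynomial |
| A ranking, but not the ties | polynomial | coNP-complete |
| A strict partial order of width at most 2 | polynomial | coNP-complete |
| A strict partial order of width at most 3 | coNP-complete | coNP-complete |
| Each criterion can tie only with one given partner | coNP-complete | coNP-complete |

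Section 2 gives the definitions and states the results. Section 3 proves hardness. Section 4 gives two algorithms, one for each kind of operation, and Section 5 concludes.

## 2 Hierarchical Models with Importance Information

**HCLP models:** We follow [8]. Let $\mathcal C$ be a set of $n$ *evaluations* (criteria), each assigning a non-negative rational cost to every alternative. The operation ⊕ is associative, commutative and monotonic, has identity 0, and is computable in linear time. With balanced bracketing, the combined cost of any set of evaluations is then computable in polynomial time. We call ⊕ *strictly monotonic* if $u<v$ implies $u\oplus w<v\oplus w$ for all $w$.

A *statement* $\varphi$ is either non-strict, $\alpha\le\beta$, or strict, $\alpha<\beta$. A set $L\subseteq\mathcal C$ *supports*, *ties* or *opposes* $\varphi$ according as $\bigoplus_{c\in L}c(\alpha)$ is less than, equal to or greater than $\bigoplus_{c\in L}c(\beta)$.

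An *HCLP model* $H$ is a sequence of disjoint non-empty subsets of $\mathcal C$, called its *levels*. Their union $\sigma(H)$ need not be all of $\mathcal C$. If every level ties $\varphi$, we say that $H$ *ties* $\varphi$, and then $H$ satisfies $\varphi$ exactly when $\varphi$ is non-strict. Otherwise $H$ satisfies $\varphi$ exactly when the first level that does not tie $\varphi$ supports it.

**Importance profiles:** A *profile* is a triple $K=(\mathcal C,\sqsubseteq,\#)$, where $\sqsubseteq$ is a pre-order and $\#$ is a symmetric irreflexive relation. We read $c\sqsubseteq c'$ as "$c$ is at least as important as $c'$". If $c\mathbin{\#}c'$, we call $c$ and $c'$ *separated*.

Fix a bound $t\in\{2,3,\dots\}\cup\{\infty\}$. An HCLP model is a *$K$-model* if:

1. whenever $c\sqsubseteq c'$ and $c'$ appears, $c$ appears in the same level or an earlier one;
2. each level has at most $t$ elements, no two of them separated.

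We write $K|X$ for the restriction of $K$ to $X\subseteq\mathcal C$. A class of profiles is *hereditary* if it is closed under restriction and renaming.

**The deduction problem:** For a class $\mathcal K$ of profiles we consider the following problem, in which membership of $K$ in $\mathcal K$ is a promise.

> **$\mathcal K$-Deduction.** Given $K\in\mathcal K$, a set $\Gamma$ of statements, a statement $\varphi$, and the costs of their alternatives, does every $K$-model of $\Gamma$ satisfy $\varphi$?

The negation of $\alpha\le\beta$ is $\beta<\alpha$, and conversely. Deduction therefore reduces to deciding whether $\Gamma\cup\{\neg\varphi\}$ has a $K$-model, and lies in coNP.

**Forks:** Let $P$ and $Q$ be distinct two-element subsets of $\mathcal C$, and let $\Phi=P\cup Q$. Suppose there are $K|\Phi$-models $H_P$ and $H_Q$, both using all of $\Phi$, whose only non-singleton levels are $P$ and $Q$ respectively. We call $\Phi$, together with these data,

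- a *strong fork* if $P$ is the first level of $H_P$ and $Q$ is the first level of $H_Q$;
- a *weak fork* if $Q$ is not entirely before $P$ in $H_P$, and $P$ is not entirely before $Q$ in $H_Q$.

Every strong fork is a weak fork. The condition for a weak fork holds automatically when $P$ and $Q$ intersect.

**Stacks:** A *stack* is a sequence $\Phi_1,\dots,\Phi_k$ of disjoint forks such that $c\not\sqsubseteq c'$ whenever $c$ lies in a later fork than $c'$. Let $\kappa_s(K)$ and $\kappa_w(K)$ be the greatest lengths of a stack of strong forks and of weak forks, respectively. Put

$$
\kappa_\oplus=\begin{cases}\kappa_s&\text{if }\oplus\text{ is strictly monotonic},\\ \kappa_w&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *Fix ⊕ and $t$ as above, and let $\mathcal K$ be a hereditary class of profiles. If $\kappa_\oplus$ is bounded on $\mathcal K$, then $\mathcal K$-Deduction is polynomial. Otherwise it is coNP-complete, even when $\Gamma$ and $\varphi$ are non-strict.*

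The polynomial half follows from a more precise statement.

**Theorem 2.** *Fix ⊕ and $t$. Given an instance of length $I$ and an integer $k\ge\kappa_\oplus(K)$, deduction can be decided in time $I^{O(k+1)}$. Under the Exponential Time Hypothesis (ETH), it cannot be decided in time $f(k)I^{o(k)}$ for any computable $f$.*

### Examples

*Known levels.* Let $\sqsubseteq$ be an equivalence relation, separate all inequivalent pairs, and take $t=\infty$. The two elements of $P$ in a fork would be equivalent, so $H_Q$ could not split them. There are thus no forks. This gives the polynomial cases of [8].

*A known ranking.* Let $\sqsubseteq$ be a linear order, with nothing separated. A $K$-model cuts an initial segment of the order into intervals. There are no strong forks, since $P$ and $Q$ would both consist of the first two elements of $\Phi$. However, three consecutive evaluations $x,y,z$ form a weak fork, with models $(\{x,y\},\{z\})$ and $(\{x\},\{y,z\})$. Hence $\kappa_s=0$ and $\kappa_w=\lfloor n/3\rfloor$.

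To see the role of ⊕, give $\alpha$ and $\beta$ the costs $(1,1,1)$ and $(1,0,1)$ on $x,y,z$. With max, both models above satisfy $\alpha\le\beta$, but $(\{x\},\{y\},\{z\})$ does not. A model using all three evaluations may therefore make either cut, but not both.

*A strict partial order.* Let $\sqsubseteq$ be a partial order, and separate exactly the distinct comparable pairs. All elements of a strong fork are then minimal within it, so they form an antichain of size at least three. Thus width at most two gives $\kappa_s=0$. A two-element chain together with one incomparable element is a weak fork, and placing copies one after another makes $\kappa_w$ unbounded at width two. Doing the same with three-element antichains makes $\kappa_s$ unbounded at width three.

*A graph of possible ties.* Let $\sqsubseteq$ be equality, and let $\mu$ be the matching number of the graph of unseparated pairs. Any two edges form a strong fork, so $\lfloor\mu/2\rfloor\le\kappa_s\le\kappa_w\le\mu$. Matchings give the last row of the table, and complete graphs give the hardness theorem of [8].

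## 3 Proving coNP-completeness for Unbounded Stacks

Suppose that $\kappa_\oplus$ is unbounded on the hereditary class $\mathcal K$. We reduce from 3-SAT, with one fork for each variable. One set of statements puts the forks in order, a second prevents a model from splitting both $P$ and $Q$ in any fork, and a third expresses the clauses. As in [8], one extra evaluation allows all the statements to be non-strict.

We specify an alternative by its costs. For example, $\langle x{:}2,\ y{:}1\rangle$ has cost 2 on $x$, cost 1 on $y$, and cost 0 elsewhere. In a fork we write $P=\{p,p'\}$, where $p$ precedes $p'$ in $H_Q$, and $Q=\{q,q'\}$, where $q$ precedes $q'$ in $H_P$.

**Choosing the forks:** If ⊕ is strictly monotonic, we use strong forks. Otherwise we use *reduced* weak forks, meaning those in which $P\cap Q\ne\emptyset$ or $p'\mathbin{\#}q'$.

Every weak fork contains a reduced one. Indeed, if $P\cap Q=\emptyset$, the definition of a weak fork gives

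$$
q'\text{ follows }P\text{ in }H_P,\qquad p'\text{ follows }Q\text{ in }H_Q. \tag{1}
$$

So $p$ precedes $q'$ in $H_P$, and it precedes $p'$ in $H_Q$. Thus $q'\not\sqsubseteq p$ and $p'\not\sqsubseteq p$. If $p'$ and $q'$ are not separated, then $(\{p,p'\},\{q'\})$ and $(\{p\},\{p',q'\})$ exhibit a weak fork with intersecting pairs. Shrinking forks in this way preserves a stack.

**Lemma 1.** *Given $m$, one can construct, in time polynomial in $m$, a profile in $\mathcal K$ together with a stack of $m$ forks of the chosen kind that covers it.*

*Proof.* The class contains arbitrarily long such stacks. Number the elements of each fork. Colour each pair of indices $i<j$ by the numbered profile $K|(\Phi_i\cup\Phi_j)$ together with the data of the two forks. There are finitely many colours, so Ramsey's theorem gives arbitrarily long monochromatic substacks. Some one colour occurs for arbitrarily large lengths, and hence for all lengths.

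This colour determines the profile on the union of the substack, and that profile belongs to $\mathcal K$ by heredity. The colour is a fixed finite object, so it can be built into the construction. ∎

**Defining $K$:** Consider a 3-SAT instance on variables $X_1,\dots,X_m$, with no variable repeated within a clause. Apply Lemma 1 with $m+1$, and delete all but one element $z$ of the last fork. Call the resulting profile $K$, and write $\Phi_{m+1}=\{z\}$. Let $\varphi$ be $\langle z{:}1\rangle\le\langle\,\rangle$. A model falsifies $\varphi$ exactly when it contains $z$.

**The construction of $\Gamma_1$:** For all $i\le m$, $x\in\Phi_i$ and $y\in\Phi_{i+1}$, include $\langle y{:}2\rangle\le\langle x{:}1\rangle$. This holds exactly when $y$ is absent or $x$ appears strictly before $y$. A model of $\Gamma_1$ containing $z$ therefore consists of an ordered partition of $\Phi_1$, then one of $\Phi_2$, and so on, ending with $\{z\}$.

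**The construction of $\Gamma_2$:** Let $\Gamma_2$ be the union, over the $m$ forks, of the sets given by the next lemma.

**Lemma 2.** *For each fork $\Phi$ of the chosen kind there is a set $\Delta$ of at most four non-strict statements, with zero costs outside $\Phi$, such that:*

1. *$H_P$ and $H_Q$ satisfy $\Delta$;*
2. *every $K|\Phi$-model of $\Delta$ using all of $\Phi$ has a level containing $P$ or $Q$.*

*Proof.* *Strong forks.* Call two elements *partners* if they form $P$ or $Q$. For each $x\in\Phi$ include $\langle x{:}2\rangle\le\beta_x$, where $\beta_x$ has cost 0 on $x$, cost 2 on each partner of $x$, and cost 1 on the rest of $\Phi$.

The first level $P$ of $H_P$ supports this statement if $x\notin P$. If $x\in P$, that level ties the statement, and no later level can oppose it. The same reasoning applies to $H_Q$.

For the second property, suppose that the first level $L$ contains neither $P$ nor $Q$. Then $|L|\le2$, and $L$ contains no two partners. For $x\in L$, the statement for $x$ has cost 2 on the left and at most 1 on the right at this level, so it is violated.

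In the remaining cases ⊕ is not strictly monotonic. Fix $u<v$ and $w$ with $u\oplus w=v\oplus w$.

*Weak forks with $P=\{x,y\}$ and $Q=\{x',y\}$.* Use the single statement

$$
\langle x{:}w,\ x'{:}w,\ y{:}v\rangle\le\langle x{:}w,\ x'{:}w,\ y{:}u\rangle .
$$

The set $\{y\}$ opposes it, and every other subset of $\Phi$ ties it. Both properties follow.

*Weak forks with $P\cap Q=\emptyset$ and $p'\mathbin{\#}q'$.* Use

$$
\langle p{:}w,\ p'{:}v\rangle\le\langle p{:}w,\ p'{:}u,\ q'{:}1\rangle \tag{2}
$$

and the statement obtained by exchanging the roles of $P$ and $Q$. The first level not tying (2) is $\{q'\}$ in $H_P$, and by (1) it is $Q$ in $H_Q$. Both support (2). The other statement is symmetric.

Now suppose that a model using all of $\Phi$ splits both $P$ and $Q$. Since $p'\mathbin{\#}q'$, we may assume by symmetry that $p'$ precedes $q'$. All levels before that of $p'$ tie (2). The level of $p'$ contains neither $p$ nor $q'$, so it opposes (2). ∎

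**The construction of $\Gamma_3$:** Associate the pair $(p_i,p_i')$ with the literal $X_i$, and the pair $(q_i,q_i')$ with $\neg X_i$. For each clause include a statement $\alpha\le\beta$. Here $\alpha$ has cost 1 on $z$ and on the primed element of each literal's pair, and $\beta$ has cost 1 on the unprimed element of each literal's pair. All other costs are 0.

Let $\Gamma=\Gamma_1\cup\Gamma_2\cup\Gamma_3$. The next result proves the hardness half of Theorem 1.

**Proposition 1.** *The 3-SAT instance is satisfiable if and only if some $K$-model of $\Gamma$ falsifies $\varphi$.*

*Proof.* Given a satisfying assignment, choose $H_{Q_i}$ when $X_i$ is true and $H_{P_i}$ when it is false. Concatenate these sequences and append $\{z\}$. The result is a $K$-model, because the forks form a stack and no level has more than two elements. It satisfies $\Gamma_1\cup\Gamma_2$ and falsifies $\varphi$.

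Consider a clause statement. The pair of each false literal is a level, and this level ties the statement. For the true literal of least index, the unprimed element precedes the primed one, and its level supports the statement. Hence $\Gamma_3$ holds.

Conversely, let $H$ be a $K$-model of $\Gamma$ containing $z$. It has the form imposed by $\Gamma_1$. Set $X_i$ to true exactly when $H$ splits $P_i$. In every clause, the pair of some literal must be split, since otherwise all levels before $\{z\}$ would tie the clause statement and $\{z\}$ would oppose it. If the split pair is $P_i$, the literal $X_i$ is true. If it is $Q_i$, then $P_i$ is not split, by Lemma 2, so the literal $\neg X_i$ is true. ∎

The lower bound in Theorem 2 uses a variant of the selection gadget of [8].

**Proposition 2.** *Under ETH, deduction for profiles with $\kappa_w\le k$ cannot be decided in time $f(k)I^{o(k)}$.*

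*Proof.* Hitting Set asks whether some set of at most $k$ elements of a universe $U$ meets every member of a given family. Under ETH it has no algorithm with this running time [3].

Take evaluations $z$, $h_i$ and $e_i$, for $1\le i\le k$ and $e\in U$. Let $\sqsubseteq$ be equality, and separate all pairs except those of the form $\{h_i,e_i\}$. Every fork contains some $h_i$, so $\kappa_s\le\kappa_w\le k$.

For each $i$, include both non-strict comparisons between $\langle h_i{:}1\rangle$ and $\langle e_i{:}1\text{ for all }e\in U\rangle$. They hold exactly when either none of these evaluations appears, or those that appear form one level $\{h_i,e_i\}$. For each member $S$ of the family, include

$$
\langle z{:}1\rangle\le\langle e_i{:}1\text{ for all }e\in S,\ i\le k\rangle .
$$

If $z$ appears, this requires some $e_i$ with $e\in S$ to precede it. Thus a model containing $z$ exists exactly when the Hitting Set instance is positive. We use the same query $\varphi$ as before. ∎

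## 4 Polynomial Algorithms for Bounded Stacks

We now decide whether a given set $\Gamma$, which may contain strict statements, has a $K$-model.

### 4.1 Some Basic Definitions

A *block* is an equivalence class of $\sqsubseteq$. The blocks are partially ordered by $\sqsubseteq$. For $X\subseteq\mathcal C$, let

$$
{\downarrow}X=\{c: c\sqsubseteq x\text{ for some }x\in X\},
$$

and call $X$ *closed* if ${\downarrow}X=X$. Unions and intersections of closed sets are closed.

A set is *legal* if it is a non-empty union of blocks, has at most $t$ elements, and contains no separated pair. The $K$-models are exactly the sequences of disjoint legal sets in which every prefix has closed union.

A $K$-model $A$ is *allowed* if it satisfies the non-strict version of every statement in $\Gamma$. Such a model satisfies $\Gamma$ unless it ties a strict statement of $\Gamma$. A set $L$ is *available after $A$* if the sequence $A+L$, obtained by appending $L$, is allowed. This means that:

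- $L$ is legal and disjoint from $\sigma(A)$;
- $\sigma(A)\cup L$ is closed;
- $L$ opposes no statement of $\Gamma$ that $A$ ties.

We will build stacks using the following observation. If a closed set contains a stack, then any fork disjoint from that set can be appended to the stack.

### 4.2 Strictly Monotonic Operations

Assume that ⊕ is strictly monotonic and $\kappa_s(K)\le k$. We search over allowed sequences, in the manner of George, Wilson and O'Sullivan [5]. Using strict monotonicity to prune such a search is their idea. The new ingredient is the bound on its size.

**Lemma 3.** *Let $H$ be a $K$-model of $\Gamma$ beginning with $A$, and let $L$ be available after $A$. If $L$ is contained in one level of $H$, or is disjoint from $\sigma(H)$, then some $K$-model of $\Gamma$ begins with $A+L$.*

*Proof.* Insert $L$ directly after $A$. If $L$ was contained in a level $T$, replace $T$ by $T\setminus L$, dropping it if it is empty. All levels remain legal, and the union of each prefix is a union of closed sets.

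Every statement of $\Gamma$ not tied by $A+L$ is satisfied, because $A+L$ is allowed. For a statement tied by $A+L$, strict monotonicity implies that $T\setminus L$ supports, ties or opposes it exactly as $T$ does. Its truth value is therefore unchanged. ∎

#### The Algorithm

Explore the following tree, whose root is the empty sequence, and accept if some node satisfies $\Gamma$.

> If a single block is available after the node $A$, take the first such block $L$ in a fixed order, and give $A$ the one child $A+L$.
>
> Otherwise, give $A$ a child $A+L$ for every inclusion-minimal available set $L$.

#### Properties of the Algorithm

Suppose that a $K$-model $H$ of $\Gamma$ properly extends a node $A$. An available block lies within one level of $H$ or outside $\sigma(H)$. Also, the level of $H$ following $A$ is available, so it contains a minimal available set. In either case Lemma 3 gives a $K$-model of $\Gamma$ beginning with a child of $A$. The algorithm is therefore correct.

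Let $b(L)$ be the number of maximal blocks of $L$. These blocks determine an available set $L$, since $L={\downarrow}L\setminus\sigma(A)$.

Representatives of three maximal blocks of a level are pairwise incomparable and unseparated, so they form a strong fork. Taking disjoint triples, level by level, produces a stack. Hence every $K$-model $H$ satisfies

$$
\sum_{L\text{ a level of }H}\lfloor b(L)/3\rfloor\le k. \tag{3}
$$

In particular, every available set has $b(L)\le3k+2$. The children of a node can thus be listed in time $I^{O(k+1)}$.

**Lemma 4.** *Let $A+L$ and $A+L'$ be distinct children of $A$. There is a union $M\subseteq L'\setminus L$ of at most two blocks such that $\sigma(A)\cup L\cup M$ is closed and $L\cup M$ contains a strong fork.*

*Proof.* Each of $L$ and $L'$ has at least two blocks, and neither contains the other. Both $\sigma(A)\cup L$ and $\sigma(A)\cup L'$ are closed.

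If $L$ and $L'$ intersect, let $M$ be a minimal block of $L'\setminus L$. Choose $x\in L\cap L'$, $y\in L\setminus L'$ and $y'\in M$. Then $(\{x,y\},\{y'\})$ and $(\{x,y'\},\{y\})$ exhibit a strong fork.

If they are disjoint, fix a linear extension of the order on blocks. Let $p,p'$ represent the first two blocks of $L$, and let $q,q'$ represent the first two blocks of $L'$. Let $M$ be the union of the latter two blocks. Then $(\{p,p'\},\{q\},\{q'\})$ and $(\{q,q'\},\{p\},\{p'\})$ exhibit a strong fork.

In both cases ${\downarrow}M\subseteq\sigma(A)\cup L'$, and the choice of $M$ gives ${\downarrow}M\cap L'\subseteq L\cup M$. This proves closedness. ∎

**Proposition 3.** *The tree has at most $(n+1)(n^2+1)^{9k}$ nodes.*

*Proof.* Follow a path from the root, marking blocks as we go. Initially nothing is marked. Call a step from $A$ to $A+L$ *routine* if it uses the single-block rule, or if $L$ is the unique minimal available set containing no marked block. Every other step has one of two types.

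(a) The set $L$ contains a marked block.

(b) The set $L$ and some other minimal available set $L'$ both contain no marked block. In this case apply Lemma 4, record its fork, and mark the blocks of $M$. Make all these choices by a fixed rule.

By Lemma 4, the union of $\sigma(A)$ with the marked blocks remains closed and contains all recorded forks. Each new fork is disjoint from this union as it stood before the step. The recorded forks thus form a stack, so there are at most $k$ steps of type (b). At most $2k$ blocks are ever marked, and levels are disjoint, so there are at most $2k$ steps of type (a).

By (3), the levels added in these at most $3k$ steps have at most $3k+2\cdot3k=9k$ maximal blocks in total. List these blocks, each with the number of its step. The list and the length of the path determine the path, since the markings and the routine steps can be reconstructed in order. There are at most $n^2$ possible list entries and $n+1$ possible lengths. ∎

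This proves the upper bound in Theorem 2 for strictly monotonic ⊕.

### 4.3 Arbitrary Operations

Now let ⊕ be arbitrary, and assume $\kappa_w(K)\le k$. Lemma 3 can fail, so a choice of level cannot safely be made permanent. Instead we run the greedy algorithm of [8] repeatedly, merging some blocks after each failure. The merges are read from a list, and we show that only a few lists need to be tried.

A *couple* is a legal union $P$ of two blocks such that ${\downarrow}P\setminus P$ is closed. Every two-block level of a $K$-model is a couple, because ${\downarrow}P\setminus P$ is then the intersection of ${\downarrow}P$ with the union of the earlier levels. For couples, define

$$
P\prec Q\iff P\subseteq{\downarrow}Q\setminus Q .
$$

This is a strict partial order, since $P\prec Q$ implies ${\downarrow}P\subseteq{\downarrow}Q\setminus Q$.

**Lemma 5.** *If $P$ and $Q$ are distinct couples, incomparable under $\prec$, then $P\cup Q$ contains a weak fork.*

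*Proof.* Choose one representative of each block of $P\cup Q$. List those in ${\downarrow}P\setminus P$ as singletons, then the two in $P$ as one level, and then the rest as singletons. Order each group of singletons by a linear extension of $\sqsubseteq$. This is a model of the restricted profile. Since $Q\not\prec P$, the representatives of $Q$ do not both precede those of $P$. Exchanging $P$ and $Q$ gives the other model. ∎

The next bound is a form of a result of Balas and Yu [1] and Alekseev [6]. We include the known inductive proof for completeness.

**Lemma 6.** *A graph with at most $N$ vertices, where $N\ge1$, and with no induced matching of more than $\nu$ edges, has at most $N^{2\nu}$ maximal independent sets.*

*Proof.* The case $\nu=0$ is immediate. For $\nu>0$, let $G_i$ be the subgraph induced by the first $i$ vertices $v_1,\dots,v_i$. The map $J\mapsto J\setminus\{v_i\}$ is injective on the maximal independent sets of $G_i$.

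If an image is not maximal in $G_{i-1}$, then $v_i\in J$, and some earlier neighbour $u$ of $v_i$ can be added to the image. The image is then a maximal independent set of the graph obtained from $G_i$ by deleting $u$, $v_i$ and their neighbours. That graph has no induced matching of more than $\nu-1$ edges. Summing over $i$ and $u$ gives the bound $1+\binom N2N^{2\nu-2}\le N^{2\nu}$. ∎

**Definition 1.** Let $Z_1,\dots,Z_s$, with $s\ge0$, be a sequence in which each term is a couple or a legal set of at least three blocks. Put $D_j={\downarrow}(Z_1\cup\dots\cup Z_j)$ and $D_0=\emptyset$. Suppose that the terms have at most $13k+2$ blocks in total, and that $Z_j\cap D_{j-1}=\emptyset$ for all $j$. A *plan* is a list obtained from such a sequence by replacing each couple $Z_j$ with a maximal chain, in increasing order, of

$$
\mathcal P_j=\{P\text{ a couple}: P\preceq Z_j,\ P\cap D_{j-1}=\emptyset\}.
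$$

**Lemma 7.** *All plans can be listed in time $I^{O(k+1)}$.*

*Proof.* There are $(n+1)^{O(k+1)}$ sequences $Z_1,\dots,Z_s$. Fix one. For each couple $Z_j$, take a largest induced matching in the incomparability graph of $\mathcal P_j$, and let $\nu_j$ be its size.

Consider two edges $\{P,Q\}$ and $\{P',Q'\}$ of this matching. All four cross pairs are comparable, and we may assume $P\prec P'$. Then $Q\prec P'$, since otherwise $P\prec P'\prec Q$. Also $P,Q\prec Q'$, since otherwise $Q'\prec P'$. The edges are thus linearly ordered. All edges before $\{P',Q'\}$ have their couples inside the closed set

$$
({\downarrow}P'\setminus P')\cap({\downarrow}Q'\setminus Q'),
$$

which is disjoint from $P'\cup Q'$.

Lemma 5 now gives a stack of $\nu_j$ weak forks inside $D_j\setminus D_{j-1}$. The sets $D_j$ are closed, so these stacks can be concatenated. Hence $\sum_j\nu_j\le k$.

There are at most $n^2$ couples, and maximal chains are the maximal independent sets of the incomparability graph. By Lemma 6, the chains can be chosen in at most $\prod_jn^{4\nu_j}\le n^{4k}$ ways. They can be listed by following paths in the Hasse diagrams. ∎

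**Lemma 8.** *For every $K$-model $H$ there is a plan with the following property. Each level $T$ of $H$ with at least two blocks occurs in the plan, and all earlier members of the plan lie within the union of the levels of $H$ before $T$.*

*Proof.* Call a level *large* if it has at least three blocks. List representatives of its blocks in a linear extension of $\sqsubseteq$, and take disjoint consecutive triples. Each triple $x,y,z$ is a weak fork, with models $(\{x,y\},\{z\})$ and $(\{x\},\{y,z\})$. Taken over all large levels in order, these forks form a stack. So there are at most $k$ large levels, with at most $5k$ blocks in total.

Let $T_1,\dots,T_r$ be the levels of $H$ having at least two blocks, in order. Divide this list into *runs* by cutting between $T_i$ and $T_{i+1}$ unless both are couples and $T_i\prec T_{i+1}$.

At most $2k$ cuts are next to a large level. At every other cut the two couples are incomparable, since a later level cannot precede an earlier one under $\prec$. Applying Lemma 5 at the first, third, fifth and subsequent alternate cuts of this kind gives a stack, so there are at most $2k$ such cuts. Hence there are at most $4k+1$ runs.

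Let $Z_j$ be the last level of the $j$th run. These levels have at most $2(4k+1)+5k=13k+2$ blocks. The set $D_{j-1}$ lies within the levels of $H$ before the $j$th run. If $Z_j$ is a couple, that run is therefore a chain in $\mathcal P_j$. Extending each such run to a maximal chain gives a plan.

Let $T$ be a level in the $j$th run. Every earlier member of the plan lies in $D_{j-1}$ or in ${\downarrow}T\setminus T$. Both sets lie within the levels of $H$ before $T$. ∎

#### The Algorithm

For each plan, let $\Pi$ start as the partition of $\mathcal C$ into blocks, and repeat the following steps.

> 1. Start with the empty sequence $A$. Append available parts of $\Pi$ until none remains available.
> 2. If $A$ satisfies $\Gamma$, accept.
> 3. Let $T$ be the first member of the plan not contained in $\sigma(A)$. If there is none, or if $T$ meets a previously merged part, abandon the plan.
> 4. Merge the blocks of $T$ into a single part of $\Pi$.

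Reject if every plan is abandoned.

#### Properties of the Algorithm

**Proposition 4.** *The algorithm runs in time $I^{O(k+1)}$, and accepts if and only if $\Gamma$ has a $K$-model.*

*Proof.* Each plan leads to at most $n$ merges, so Lemma 7 gives the running time. The algorithm accepts only when it has found a $K$-model of $\Gamma$.

Conversely, let $H$ be a $K$-model of $\Gamma$, and consider the plan given by Lemma 8. We show by induction that every merged part is a level of $H$, and that the plan is never abandoned.

Suppose that Step 2 fails. By the inductive hypothesis, each level of $H$ is a union of parts of $\Pi$. A level of $H$ contained in $\sigma(A)$ is thus a union of levels of $A$. By associativity and commutativity, it ties every statement that $A$ ties.

Now $A$ ties some strict statement of $\Gamma$, and $H$ does not. So some level of $H$ is not contained in $\sigma(A)$. Let $T$ be the first such level. Then $\sigma(A)\cup T$ is closed. Every statement of $\Gamma$ tied by $A$ is tied by all levels of $H$ before $T$, and is therefore not opposed by $T$.

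If $T$ were a part of $\Pi$, it would be disjoint from $\sigma(A)$ and hence available, contrary to Step 1. So $T$ has at least two blocks and has not been merged. It meets no merged part, since these are other levels of $H$. By Lemma 8, it is the first member of the plan not contained in $\sigma(A)$. Steps 3 and 4 therefore merge $T$, which completes the induction.

Only finitely many merges are possible, so Step 2 eventually succeeds. ∎

Propositions 2, 3 and 4 prove Theorem 2. Together with Proposition 1, they prove Theorem 1.

## 5 Discussion and Conclusions

We have classified hierarchical preference inference for all hereditary classes of pairwise importance information. Inference is coNP-complete when the class contains arbitrarily long stacks of the appropriate forks, and polynomial otherwise. Under ETH, the linear dependence of the exponent on the stack length cannot be improved.

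The bound $t$ on level size, which parameterises the results of [8], has no effect on this boundary once $t\ge2$. The operation does have an effect, but only through strict monotonicity. A single equality $u\oplus w=v\oplus w$ with $u<v$ lets one evaluation hide the opposition of another, and so makes every weak fork usable in a reduction. Capped sums (which stop accumulating at a threshold) therefore behave like max. This also shows that the assumption of strict monotonicity in [5] changes which classes are tractable, unless P = NP.

Profiles are essentially networks in the point algebra of Vilain and Kautz [7], adapted to models that may omit evaluations. They cannot express disjunctive information, such as that one of two criteria outranks a third, and Theorem 1 does not classify classes defined by such information. It would be interesting to know whether obstructions of bounded size describe the boundary there too.
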